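\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Sp{{\mathbb S}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Decompounding at the exit of a scattering layer:\\ one beam determines an analytic phase function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decompounding on the rotation group solves the inverse problem of multiple scattering in the small angles approximation. We remove this approximation. The compound Poisson process is then observed at an exit time which depends on its own jumps. We prove that the scattered intensity of one beam, on any open set of transmitted or reflected directions, determines the optical thickness, albedo and phase function of a homogeneous layer, provided the phase function is analytic. The thickness and the angle of incidence are arbitrary. Uniqueness fails for continuous phase functions. For oblique beams and generic $C^2$ phase functions we also give an explicit inversion formula and consistent estimates.
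\end{abstract}

\section{Introduction}
Consider the following inverse problem. A particle enters the layer $0<z<H$ through the face $z=0$, with direction $s_0$, and moves at unit speed. Let $e=(0,0,1)$. The direction and depth of the particle at time $t$ are
$$
s(t)=Y_0X_1\cdots X_{N(t)}\,e,\qquad z(t)=\int_0^t e\cdot s(t')\,dt'.
$$
Here $Y_0$ is a rotation taking $e$ to $s_0$, $N$ is a Poisson process of rate $1$, and the $X_n$ are \textit{i.i.d.} rotations, independent of $N$, with Haar density $X\mapsto4\pi p(e\cdot Xe)$. At each jump the particle survives with probability $\omega\in(0,1]$. One calls $p$ the phase function, $\omega$ the albedo and $H\in(0,\infty)$ the optical thickness. A detector records the direction of the particle when it first leaves the layer. The problem is to recover $(H,\omega,p)$.

If the direction is recorded at a fixed time, this is a decompounding problem. On the real line such problems were studied by Buchmann and Gr\"ubel \cite{bg} and by van Es \textit{et al.} \cite{egs}. Said, Lageman, Le Bihan and Manton \cite{sllm} introduced them on compact Lie groups, with multiple scattering as their motivation. See also Le Bihan and Margerin \cite{lm}, and Kennerland \cite{ken} for recent rates of convergence on symmetric spaces. In these works each Fourier coefficient of the data is an exponential of one Fourier coefficient of $p$. To apply this to a layer, one identifies the exit direction with $s(H)$. As observed in \cite[Section 5.1]{sllm}, this presupposes that all the intensity is transmitted with little deviation. The true exit time depends on the jumps. It couples all the Fourier coefficients, and taking logarithms no longer separates them.

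The exact model is the equation of radiative transfer \cite{ch}, whose inverse problems have their own literature \cite{bal09}. Choulli and Stefanov \cite{cs} recover general coefficients from the responses to all incoming rays, resolved in position and direction. This allows single scattering to be isolated by its singularities, which is not possible with our data. For homogeneous media, Case \cite{case} used orthogonal polynomials to treat an infinite medium. The closest work on layers is that of McCormick \cite{mc} and Sanchez and McCormick \cite{sm}; see also \cite{bal00}. They obtain linear equations for the Legendre coefficients of $p$ from the intensities on both faces. These are solved for a finite Legendre series under illumination depending on the azimuth, as long as the equations are nondegenerate. We know of no earlier global uniqueness theorem for a single beam and a general analytic phase function.

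Theorem \ref{th:main} is such a theorem. It uses one face only, and an arbitrarily small open set of directions. It has no smallness or nondegeneracy hypothesis. It covers normal incidence without absorption, which is the setting of \cite{sllm}. Its only assumption is that $p$ be analytic on $[-1,1]$, as are the Rayleigh, Gaussian and Henyey--Greenstein phase functions. Proposition \ref{prop:nonunique} shows that continuity is not enough.

Our second result, Theorem \ref{th:horizon}, is constructive. Near the horizon the emerging intensity has a logarithmic singularity. Its coefficient is the convolution, on the circle, of $\omega p$ with the intensity at the horizon. For an oblique beam this generically reduces the problem to a deconvolution on $SO(2)$, whatever the thickness.

Section \ref{sec:harm} collects some harmonic analysis on the complex sphere. Section \ref{sec:exit} describes the exit law. Section \ref{sec:decomp} proves uniqueness and discusses its hypothesis. Section \ref{sec:horizon} gives the inversion formula and the resulting estimates.

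\section{Harmonic analysis on the complex sphere}\label{sec:harm}
Points of the unit sphere $\Sp\subset\R^3$ are written
$$
s=s(\mu,\varphi)=(\sqrt{1-\mu^2}\cos\varphi,\sqrt{1-\mu^2}\sin\varphi,\mu),\qquad ds=d\mu\,d\varphi .
$$
The letter $\mu$ also denotes the third coordinate function, and multiplication by it. Let $P_n$ be the Legendre polynomials and $Z_n=(2n+1)P_n/4\pi$. The projection $\Pi_n$ on spherical harmonics of degree $n$ has kernel $Z_n(s\cdot s')$. It applies to finite measures, whose total variation is denoted $\|\cdot\|_1$. We have
\begin{equation}\label{eq:proj}
\|\Pi_nf\|_\infty\le\sqrt{n+1}\,\|\Pi_nf\|_2,\qquad \|\Pi_nf\|_\infty\le(n+1)\|f\|_1 .
\end{equation}
The usual orthonormal harmonics $Y_n^m$ satisfy
\begin{equation}\label{eq:rec}
\mu Y_n^m=b_{n+1}^mY_{n+1}^m+b_n^mY_{n-1}^m,\qquad b_n^m=\sqrt{\frac{n^2-m^2}{4n^2-1}} .
\end{equation}
A continuous function $k$ on $[-1,1]$ defines the convolution
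$$
Kf(s)=\int k(s\cdot s')f(s')\,ds',\qquad \Pi_nK=a_n\Pi_n,\qquad a_n=2\pi\int_{-1}^1kP_n .
$$
Recall that $k$ is analytic on a neighborhood of $[-1,1]$ \textit{iff} $a_n=O(\rho^{-n})$ for some $\rho>1$.

For $1<r\le\infty$ put
$$
\Omega_r=\{x\cos\theta+y\sin\theta:\ x,y\in\Sp,\ x\cdot y=0,\ |\im\theta|<\log r\}.
$$
This is an open subset of the complex manifold $\{s\in\C^3:s\cdot s=1\}$. Let $\Omega_r^\pm$ be its parts where $\pm\im\mu>0$. On a great circle, $\Pi_nf$ is a trigonometric polynomial of degree at most $n$. The maximum principle therefore gives
\begin{equation}\label{eq:bern}
|\Pi_nf(x\cos\theta+y\sin\theta)|\le e^{n|\im\theta|}\|\Pi_nf\|_\infty .
\end{equation}
The next proposition is classical, see \cite{mor}.

\begin{proposition}\label{prop:tube}
\begin{enumerate}
\item The sets $\Omega_r^+$, $\Omega_r^-$ and $\Omega_r\setminus\{\mu=0\}$ are connected. A holomorphic function on the last set which vanishes on a nonempty open subset of $\Sp$ is zero.
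\item A continuous $f$ extends holomorphically to $\Omega_r$ iff $\|\Pi_nf\|_\infty=O(t^{-n})$ for all $1<t<r$. The extension is $\sum\Pi_nf$.
\item Let $a_n=O(\rho^{-n})$. If $f$ is holomorphic on $\Omega_r$, then $Kf$ is holomorphic on $\Omega_{\rho r}$. If $f$ is a finite measure, then $Kf$ is holomorphic on $\Omega_\rho$ and bounded by $C\|f\|_1$ on each compact subset. Holomorphic dependence on a parameter is preserved in both cases.
\end{enumerate}
\end{proposition}
\begin{proof}
1. The points of $\Omega_r$ are $x\cosh t+iy\sinh t$ with $0\le t<\log r$. Those of $\Omega_r^\pm$ have $t>0$ and $\pm e\cdot y>0$. In each case the parameters range over a connected set. Removing a complex hypersurface does not disconnect $\Omega_r$. Away from the poles, $\Sp$ is the real locus of the local holomorphic coordinates $(\mu,\varphi)$, which gives the last assertion.

2. Sufficiency follows from (\ref{eq:bern}). Conversely, let $f_x(\theta)$ be the average of $f(x\cos\theta+y\sin\theta)$ over $y\perp x$. It is even, periodic, holomorphic, and bounded for $|\im\theta|\le\log t$ uniformly in $x$. So its $j$th cosine coefficient is $O(t^{-j})$. In the integral
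$\Pi_nf(x)=2\pi\int_0^\pi Z_n(\cos\theta)f_x(\theta)\sin\theta\,d\theta$
only the terms $j\ge n$ contribute. Thus $\|\Pi_nf\|_\infty=O(nt^{-n})$ for each $t<r$.

3. By 2, (\ref{eq:proj}) and (\ref{eq:bern}), the series $\sum a_n\Pi_nf$ converges locally uniformly on the stated sets. The bounds are locally uniform in a holomorphic parameter.
\end{proof}

\section{Compound Poisson processes stopped at the boundary}\label{sec:exit}
A \textit{layer} is a triple $(H,\omega,p)$ as in the introduction, with $p\ge0$ continuous and $2\pi\int_{-1}^1p=1$. Put $k=\omega p$. Then $a_0=\omega$ and $|a_n|<1$ for $n\ge1$, so $1-K$ is a nonnegative operator on $L^2(\Sp)$. The incident direction $s_0$ has third coordinate $\mu_0\in(0,1]$.

For $F$ continuous on $[0,H]\times\Sp$ and $\mu\ne0$, let
\begin{equation}\label{eq:L}
LF(z,s)=\int_0^{\ell}e^{-t}F(z-t\mu,s)\,dt,
\end{equation}
where $\ell=z/\mu$ if $\mu>0$ and $\ell=(H-z)/|\mu|$ if $\mu<0$. The source function $S$ and the scattered intensity $u$ are defined by
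\begin{equation}\label{eq:source}
S=e^{-z/\mu_0}k(s\cdot s_0)+KLS,\qquad u=LS .
\end{equation}
The \textit{transmitted} and \textit{reflected} intensities are
$$
T(s)=u(H,s)\quad(\mu>0),\qquad R(s)=u(0,s)\quad(\mu<0).
$$
On the two remaining hemispheres $u(H,\cdot)$ and $u(0,\cdot)$ vanish. The following facts are standard.

\begin{proposition}\label{prop:forward}
\begin{enumerate}
\item $KL$ is a compact operator of norm less than $1$ on $C([0,H]\times\Sp)$. Thus (\ref{eq:source}) has a unique solution. It is $\beta$-H\"older in $z$ for every $\beta<1$, uniformly in $s$. The map $z\mapsto u(z,\cdot)$ is continuous in $L^2(\Sp)$.
\item Unscattered particles exit with direction $s_0$. The exit direction of scattered particles has sub-probability density $\mu T/\mu_0$ on $\mu>0$ and $|\mu|R/\mu_0$ on $\mu<0$.
\item If $p$ is analytic, then $S>0$ everywhere.
\end{enumerate}
\end{proposition}
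\begin{proof}
1. We have $\mu\,\partial_zLF+LF=F$ and $|LF|\le(1-e^{-H/|\mu|})\|F\|_\infty$. Hence
$$
|LF(z,s)-LF(z',s)|\le2\|F\|_\infty\min(1,|z-z'|/|\mu|).
$$
Integration gives the continuity and H\"older assertions, and the Arzel\`a--Ascoli theorem gives compactness. The function $K(1-e^{-H/|\mu|})$ is continuous and everywhere less than $1$. Its maximum bounds the norm.

2. Consider the depth and direction just after the $j$th jump, on the event that the particle is still alive and has not exited. By induction, their joint density is $1/\mu_0$ times the $j$th term of the Neumann series for $S$. Multiply by the probability of exiting without a further jump, integrate over the depth, and sum over $j$.

3. The function $k$ has finitely many zeros. So for each $z$, $u(z,\cdot)>0$ almost everywhere on at least one hemisphere, and $S\ge Ku>0$.
\end{proof}

Let $\delta$ be the unit mass at $s_0$. The total intensity $I(z)=e^{-z/\mu_0}\delta+u(z,\cdot)$ takes its values in the Banach space $\mathcal X=\C\delta\oplus L^2(\Sp)$. It solves the equation of radiative transfer
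\begin{equation}\label{eq:rte}
\mu\,\partial_zI+I=KI=S .
\end{equation}

Averages of $u$ have a logarithmic singularity at each face. This phenomenon is well known in radiative transfer \cite{vdh} and kinetic theory \cite{cflt}. We need it in the following form, where $s_\varphi=s(0,\varphi)$ and $\|f\|_{\rm Lip}$ includes the supremum norm.

\begin{proposition}\label{prop:log}
Let $p\in C^2[-1,1]$ and $0<\alpha<1$. There is a bounded linear form $B$ on Lipschitz functions on $\Sp$ such that, as $z\downarrow0$,
\begin{multline*}
\int f(s)\,(u(z,s)-u(0,s))\,ds\\
=z\log\frac1z\int_0^{2\pi}f(s_\varphi)S(0,s_\varphi)\,d\varphi+zB(f)+O(\|f\|_{\rm Lip}\,z^{1+\alpha}).
\end{multline*}
The same holds at the other face, with $z$ measuring the distance to it.
\end{proposition}
\begin{proof}
Fix $\beta\in(\alpha,1)$ and let $z\le H/2$. For $\mu<0$, formula (\ref{eq:L}) and the H\"older property of $S$ give
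$$
|u(z,s)-S(z,s)|\le C|\mu|^\beta,\qquad |u(z,s)-u(0,s)|\le Cz^\beta .
$$
Since $\partial_zu=(S-u)/\mu$, we get $|\partial_zu(0,s)|\le C|\mu|^{\beta-1}$ and
$$
|\partial_zu(z,s)-\partial_zu(0,s)|\le C\min(z,|\mu|)^\beta/|\mu|\le Cz^\alpha|\mu|^{\beta-\alpha-1}.
$$
Both bounds are integrable. This hemisphere thus contributes only to the linear term and the remainder.

For $\mu>0$ we have $u(z,s)=(1-e^{-z/\mu})(S(0,s)+O(z^\beta))$. Let $g(\mu)$ be the integral of $fS(0,\cdot)$ over $\varphi$. As $S(0,\cdot)=KI(0)$ is of class $C^2$, we have $|g(\mu)-g(0)|\le C\|f\|_{\rm Lip}\,\mu$. To the parts $g(0)$ and $g(\mu)-g(0)$ apply respectively
$$
\int_0^1(1-e^{-z/\mu})\,d\mu=z\log\frac1z+cz+O(z^2),\qquad
\Big|1-e^{-z/\mu}-\frac z\mu\Big|\le\Big(\frac z\mu\Big)^{1+\alpha},
$$
where $c$ is a numerical constant. The term $O(z^\beta)$ contributes $O(z^{1+\beta}\log(1/z))$. This proves the formula. The argument at the other face is symmetric.
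\end{proof}

\section{Decompounding from one beam}\label{sec:decomp}
\begin{theorem}\label{th:main}
Let two layers $(H,\omega,p)$ and $(\tilde H,\tilde\omega,\tilde p)$, with $p$ and $\tilde p$ analytic on a neighborhood of $[-1,1]$, be illuminated in the same direction $s_0$. Suppose $T=\tilde T$ on a nonempty open subset of $\{\mu>0\}$, or $R=\tilde R$ on a nonempty open subset of $\{\mu<0\}$. Then
$$
H=\tilde H,\qquad\omega=\tilde\omega,\qquad p=\tilde p .
$$
\end{theorem}

The hypotheses of the theorem are in force in \ref{sub:faces}--\ref{sub:finite}. Tildes refer to the second layer. Fix $\rho>1$ with $a_n,\tilde a_n=O(\rho^{-n})$, and put
$$
D=K-\tilde K,\qquad d_n=a_n-\tilde a_n,\qquad 1/r_*=\limsup_n|d_n|^{1/n}.
$$
Thus $\rho\le r_*\le\infty$. We show in turn that $r_*=\infty$, that only finitely many $d_n$ are nonzero, and that all are zero. The idea of the first step is that $K$ improves analyticity by the factor $\rho$, while the point mass in $I$ carries any singularity of $k-\tilde k$ into the data.

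\subsection{From one face to both}\label{sub:faces}
Reflection and transmission are described by a single function, as in the work of Hovenier \cite{hov}. Put
$$
A(s)=\int_0^He^{z/\mu}S(z,s)\,dz .
$$
Since $S=KI$, this is holomorphic on $\Omega_\rho\setminus\{\mu=0\}$. By (\ref{eq:L}) we have $T=e^{-H/\mu}A/\mu$ and $R=-A/\mu$.

\begin{proposition}\label{prop:faces}
We have $H=\tilde H$, $A=\tilde A$, $I(0)=\tilde I(0)$ and $I(H)=\tilde I(H)$.
\end{proposition}
\begin{proof}
If $T=\tilde T$ on an open set, then $e^{-H/\mu}A=e^{-\tilde H/\mu}\tilde A$ everywhere, by Proposition \ref{prop:tube}. So $R=e^{(H-\tilde H)/\mu}\tilde R$ on $\mu<0$. As $\mu\uparrow0$ with $\varphi$ fixed, $R$ and $\tilde R$ tend to $S(0,s_\varphi)$ and $\tilde S(0,s_\varphi)$, which are positive. Hence $H=\tilde H$ and $A=\tilde A$. If instead $R=\tilde R$ on an open set, then $A=\tilde A$ and $T=e^{(\tilde H-H)/\mu}\tilde T$. Letting $\mu\downarrow0$ gives $H=\tilde H$. In both cases $T=\tilde T$ and $R=\tilde R$ on the whole hemispheres.
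\end{proof}

\subsection{Matching pairs}
Let $W=\C\setminus[-1,1]$. For $w\in W$ consider the operators on $\mathcal X$
$$
M(w)=w(1-K)-\mu,\qquad\tilde M(w)=w(1-\tilde K)-\mu .
$$
Suppose $V,\tilde V:W\to\mathcal X$ are holomorphic and $MV=\tilde M\tilde V$. Put
$$
q=V-\tilde V,\qquad\Phi=KV-\tilde K\tilde V=Kq+D\tilde V .
$$
The function $\Phi(w,s)$ is holomorphic on $W\times\Omega_\rho$, and
\begin{equation}\label{eq:q}
(w-\mu)q=w\Phi,\qquad\text{equivalently}\qquad Mq=wD\tilde V .
\end{equation}
In particular $q$ has no point mass, so $V(w)$ and $\tilde V(w)$ have the same coefficient of $\delta$. We call this function of $w$ the \textit{weight} of the pair.

\begin{definition}
Such a pair is matching if $\Phi(\mu(s),s)=0$ for all $s\in\Omega_\rho^+\cup\Omega_\rho^-$.
\end{definition}

Matching pairs can be added, and multiplied by holomorphic functions of $w$. A first example is given by the Laplace transforms
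$$
U(w)=\int_0^He^{z/w}I(z)\,dz,\qquad\tilde U(w)=\int_0^He^{z/w}\tilde I(z)\,dz .
$$
Indeed, integration by parts in (\ref{eq:rte}) and Proposition \ref{prop:faces} give
\begin{equation}\label{eq:laplace}
MU=w\mu\,\big(I(0)-e^{H/w}I(H)\big)=\tilde M\tilde U,
\end{equation}
and here $\Phi(\mu(s),s)=A(s)-\tilde A(s)=0$. The weight of $(U,\tilde U)$ is
$$
E(w)=\int_0^He^{z/w-z/\mu_0}\,dz .
$$
It is positive for real $w$. It has complex zeros, however, and these could conceal poles of $k-\tilde k$. The next proposition removes them by separating the contributions of the two faces.

\begin{proposition}\label{prop:weight}
There is a matching pair whose weight is identically $1$.
\end{proposition}
\begin{proof}
On $\mathcal X$ the operator $w-\mu$ is invertible for $w\in W$, and $K$ is compact. Suppose $w$ is not real and $M(w)f=0$. Then $f$ has no point mass. The imaginary part of $\langle M(w)f,f\rangle$ gives $\langle(1-K)f,f\rangle=0$. Hence $(1-K)f=0$, then $\mu f=0$, and so $f=0$. By the analytic Fredholm theorem, $M^{-1}$ is meromorphic on $W$ with only real poles. The same holds for $\tilde M^{-1}$.

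For $z\in\{0,H\}$ put
$$
V_z=M^{-1}\mu I(z),\qquad\tilde V_z=\tilde M^{-1}\mu I(z),\qquad\Phi_z=KV_z-\tilde K\tilde V_z .
$$
By (\ref{eq:laplace}), $U=w(V_0-e^{H/w}V_H)$, and likewise for $\tilde U$. Since $(U,\tilde U)$ is matching,
\begin{equation}\label{eq:twofaces}
\Phi_0(\mu(s),s)=e^{H/\mu(s)}\,\Phi_H(\mu(s),s),\qquad s\in\Omega_\rho^\pm .
\end{equation}

We claim that both sides vanish. Let $\Delta$ be the disc $|w-i\varepsilon|<\varepsilon$, with $\varepsilon$ small. There $\im w\ge|w|^2$, so $\int|w-\mu|^{-1}ds\le C\log(1/|w|)$. Also $|w-\mu_0|\ge\mu_0/2$. Since $u$ is bounded and $V_z=(\mu I(z)+wKV_z)/(w-\mu)$,
$$
\|V_z\|_1\le C\log(1/|w|)\,\big(1+|w|\,\|V_z\|_1\big),
$$
with $C$ independent of $\varepsilon$. For $\varepsilon$ small enough it follows that $\|wV_z\|_1$ is bounded on $\Delta$. The same is true of $\|w\tilde V_z\|_1$.

Fix a real $\varphi$. For $w\in\Delta$ the points $s(w,\varphi)$ lie in a compact subset of $\Omega_\rho$. By Proposition \ref{prop:tube}, the functions $f_z=w\,\Phi_z(w,s(w,\varphi))$ are bounded and holomorphic on $\Delta$. In the variable $\xi=-1/w$ this disc is the half-plane $\im\xi>1/(2\varepsilon)$, and (\ref{eq:twofaces}) gives $|f_0|\le Ce^{-H\re\xi}$. A bounded holomorphic function $f\not\equiv0$ on a half-plane satisfies
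$$
\int_\R\frac{\log|f(t+iy)|}{1+t^2}\,dt>-\infty
$$
on each interior horizontal line \cite[Chapter II]{gar}. Therefore $f_0\equiv0$. This holds for all real $\varphi$, hence for nearby complex $\varphi$. So $\Phi_0(\mu(s),s)$ vanishes on an open subset of the connected set $\Omega_\rho^+$, and thus on all of it. The conjugate disc gives the claim on $\Omega_\rho^-$.

By the theorem of Weierstrass, there is a holomorphic $\gamma$ on $W$, with only real zeros, such that $\gamma V_0$ and $\gamma\tilde V_0$ have no poles. They form a matching pair of weight $\gamma(w)\mu_0/(w-\mu_0)$. This weight and $E$ have no common zero. Hence a combination of the two with holomorphic coefficients on $W$ equals $1$ \cite[Theorem 15.15]{rud}. Take the same combination of the two pairs.
\end{proof}

\begin{proposition}\label{prop:extend}
For every matching pair, $q$ and $\Phi$ extend holomorphically to $W\times\Omega_{r_*}$, and $\Phi$ vanishes on the hypersurface $w=\mu(s)$ of this set.
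\end{proposition}
\begin{proof}
Suppose $\Phi$ is holomorphic on $W\times\Omega_r$, where $\rho\le r\le r_*$. This is true for $r=\rho$. By connectedness, $\Phi(\mu(s),s)=0$ on $\Omega_r^\pm$. By continuity, this holds for all $s\in\Omega_r$ with $\mu(s)\in W$. The function $w-\mu(s)$ has nonvanishing differential, so $q=w\Phi/(w-\mu)$ is holomorphic on $W\times\Omega_r$.

By Proposition \ref{prop:tube}, $Kq$ is holomorphic on $W\times\Omega_{\rho r}$ and $D\tilde V$ on $W\times\Omega_{r_*}$. Since $\Phi=Kq+D\tilde V$, we may replace $r$ by $\min(\rho r,r_*)$. Iteration proves the proposition.
\end{proof}

\subsection{Decay of the Legendre coefficients}
\begin{proposition}\label{prop:entire}
We have $r_*=\infty$.
\end{proposition}
\begin{proof}
Suppose $r_*<\infty$. Take the pair of Proposition \ref{prop:weight}, so that $\tilde V(w)=\delta+v(w)$ with $v:W\to L^2(\Sp)$ holomorphic. Rotating about $e$, assume $s_0=(\sin\theta_0,0,\cos\theta_0)$. For $\zeta=e^{i(\theta-\theta_0)}$ with $|\zeta|>1$, put
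$$
s_\zeta=(\sin\theta,0,\cos\theta),\qquad w_\zeta=\cos\theta=\mu(s_\zeta).
$$
Then $w_\zeta\in W$, $s_\zeta\cdot s_0=(\zeta+\zeta^{-1})/2$, and $s_\zeta\in\Omega_r$ for $|\zeta|<r$. By Proposition \ref{prop:extend}, for $1<|\zeta|<r_*$,
\begin{equation}\label{eq:key}
\sum_nd_n\Big[Z_n\Big(\frac{\zeta+\zeta^{-1}}2\Big)+\big(\Pi_nv(w_\zeta)\big)(s_\zeta)\Big]=-(Kq)(w_\zeta,s_\zeta).
\end{equation}
The right-hand side is holomorphic on the larger annulus $1<|\zeta|<\rho r_*$.

The Laplace--Heine formula \cite[Theorem 8.21.1]{sz} gives
$$
Z_n\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\sqrt{n+1}\,\zeta^n\big(h(\zeta)+o(1)\big),\qquad h(\zeta)=\frac{(1-\zeta^{-2})^{-1/2}}{2\pi^{3/2}},
$$
locally uniformly on $|\zeta|>1$. Moreover $\|\Pi_nv(w)\|_2\to0$ locally uniformly in $w$. By (\ref{eq:proj}) and (\ref{eq:bern}), the second term in the bracket is thus $o(\sqrt{n+1}\,|\zeta|^n)$. Put $c_n=\sqrt{n+1}\,d_n$ and divide (\ref{eq:key}) by $h$. For every $l$ we find that
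\begin{equation}\label{eq:series}
\sum_{n\ge l}c_n\zeta^n(1+\varepsilon_n(\zeta))
\end{equation}
extends holomorphically to $1<|\zeta|<\rho r_*$. Here the $\varepsilon_n$ are holomorphic on $|\zeta|>1$ and tend to $0$ locally uniformly.

Choose $1<r_1<r_*<r_2<\rho r_*$, and let $\varepsilon_{n,j}$ be the Laurent coefficients of $\varepsilon_n$. By the Cauchy estimates we can choose $l$ so that
$$
\sum_{j\in\mathbb Z}|\varepsilon_{n,j}|\,r_i^j\le\tfrac12\qquad(n\ge l,\ i=1,2).
$$
Let $\mathcal B_i$ be the space of sequences $(x_j)_{j\ge l}$ with norm $\sum|x_j|r_i^j$. The operator $(\Gamma x)_j=\sum_{n\ge l}\varepsilon_{n,j-n}x_n$ has norm at most $1/2$ on both spaces. We have $c\in\mathcal B_1$. The sequence $f=c+\Gamma c$ consists of the Laurent coefficients of (\ref{eq:series}) of index $j\ge l$, so $f\in\mathcal B_2$. Inverting in $\mathcal B_1$ gives $c=\sum_{j\ge0}(-\Gamma)^jf$, and this series also converges in $\mathcal B_2$. Hence $d_n=O(r_2^{-n})$, contrary to the definition of $r_*$.
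\end{proof}

Write $I_n(z)$ for the integral of $Y_n^0$ against $I(z)$.

\begin{proposition}\label{prop:poly}
Only finitely many $d_n$ are nonzero. If $d_n=0$ for all $n>l$, then $I_n=\tilde I_n$ on $[0,H]$ for all $n\ge l$.
\end{proposition}
\begin{proof}
Let $Q_n$ be the projection on the $Y_n^m$ with $|m|\le\min(1,n)$, and let $\sigma_n=\|Q_n\delta\|_2$. For $n\ge1$,
$$
\sigma_n^2=\frac{2n+1}{4\pi}\Big(P_n(\mu_0)^2+\frac{2(1-\mu_0^2)P_n'(\mu_0)^2}{n(n+1)}\Big).
$$
We have $\inf_n\sigma_n>0$. This is clear if $\mu_0=1$. Otherwise let $\mu_0=\cos\theta_0$ with $0<\theta_0<\pi/2$. Each $\sigma_n$ is positive because $P_n$ has simple zeros. By Darboux's formula \cite[Theorem 8.21.8]{sz}, up to errors $O(n^{-3/2})$, the numbers $P_n(\mu_0)$ and $n^{-1}\sin\theta_0P_n'(\mu_0)$ are $(2/(\pi n\sin\theta_0))^{1/2}$ times the cosine and the sine of the same angle. This gives the lower bound.

Now use the pair $(U,\tilde U)$, which is holomorphic also at $w=\infty$. Put
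$$
x_n=|d_n|\sigma_n,\qquad y_n=\max_{|w|=2}\|Q_nq(w)\|_2 .
$$
By Propositions \ref{prop:tube}, \ref{prop:extend} and \ref{prop:entire}, both sequences decay faster than any exponential. By (\ref{eq:q}), $\mu q=w(1-K)q-wD\tilde U$. Take the components of this equation along $Y_{n+1}^m$ with $|m|\le\min(1,n)$, using (\ref{eq:rec}). For these indices $b_{n+1}^m\ge1/3$ and $b_{n+2}^m\le1$. Also $\|Q_{n+1}\tilde U(w)\|_2\le C\sigma_{n+1}$ on $|w|=2$. So there is $C_1\ge1$ with
$$
y_n\le C_1(y_{n+1}+y_{n+2}+x_{n+1}),\qquad n\ge0 .
$$
Multiply by $\lambda^n$, where $\lambda\ge4C_1$, and sum over $n\ge l$. Absorbing the terms in $y$ gives, for all $l\ge0$,
\begin{equation}\label{eq:backward}
\sum_{n\ge l}\lambda^ny_n\le\frac{2C_1}\lambda\sum_{n>l}\lambda^nx_n .
\end{equation}

At $w=\infty$, equation (\ref{eq:q}) becomes $(1-K)q(\infty)=D\tilde U(\infty)$. Here $\tilde U(\infty)$ is $E(\infty)\delta$ plus an element of $L^2(\Sp)$, and $E(\infty)>0$. Hence $\|Q_n\tilde U(\infty)\|_2\ge E(\infty)\sigma_n/2$ for $n\ge l_0$, say. By the maximum principle $\|Q_nq(\infty)\|_2\le y_n$. Thus $x_n\le C_2y_n$ for $n\ge l_0$, with $C_2=4/E(\infty)$. Inserting this in (\ref{eq:backward}) with $l=l_0$ and $\lambda>2C_1C_2$ gives $x_n=0$, hence $d_n=0$, for $n\ge l_0$.

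Finally, suppose $d_n=0$ for $n>l$. Then (\ref{eq:backward}) gives $y_n=0$ for $n\ge l$. The Laplace transform of $I_n-\tilde I_n$ vanishes on a circle, so $I_n=\tilde I_n$.
\end{proof}

\subsection{The remaining coefficients}\label{sub:finite}
Write $b_n=b_n^0$, so that $b_0=0$. Chandrasekhar's polynomials \cite{ch} are defined by $g_0=1$ and
\begin{equation}\label{eq:g}
b_{n+1}g_{n+1}(w)+b_ng_{n-1}(w)=w(1-a_n)g_n(w).
\end{equation}
If $\omega<1$, then $g_n$ has degree $n$. If $\omega=1$, then $g_1=0$ and $g_n$ has degree $n-2$ for $n\ge2$. Let $G_n(\xi)=\xi^ng_n(1/\xi)$, which is again a polynomial.

\begin{proof}[Proof of Theorem \ref{th:main}]
We know that $H=\tilde H$, and must show that all $d_n$ vanish. Put $\partial=-d/dz$. By (\ref{eq:rec}) and (\ref{eq:rte}), in the sense of distributions on $(0,H)$,
\begin{equation}\label{eq:moments}
b_{n+1}\partial I_{n+1}+b_n\partial I_{n-1}=(1-a_n)I_n .
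\end{equation}
Apply $\partial^n$ and compare with (\ref{eq:g}). Induction gives $\partial^nI_n=G_n(\partial)I_0$.

Choose $l\ge1$ with $d_n=0$ for $n>l$. By Proposition \ref{prop:poly}, $G_n(\partial)I_0=\tilde G_n(\partial)\tilde I_0$ for $n=l$ and $n=l+1$. Eliminating $\tilde I_0$, we get
$$
(G_{l+1}\tilde G_l-G_l\tilde G_{l+1})(\partial)\,I_0=0 .
$$
If this polynomial in $\partial$ were nonzero, $I_0$ would be the restriction of an entire function. But Proposition \ref{prop:log} with $f=1$, together with $S>0$, shows that $(I_0(z)-I_0(0))/z\to\infty$ as $z\downarrow0$. So the polynomial is zero. Summing the recurrences (\ref{eq:g}) for the two layers now gives
$$
0=b_{l+1}(g_{l+1}\tilde g_l-g_l\tilde g_{l+1})=-w\sum_{n=0}^ld_n\,g_n\tilde g_n .
$$

There are three cases. If $\omega,\tilde\omega<1$, the polynomials $g_n\tilde g_n$ have distinct degrees, so all $d_n$ vanish.

If exactly one albedo is $1$, the term $n=1$ is absent. The others have the distinct degrees $0$ for $n=0$ and $2n-2$ for $n\ge2$. Then $\omega-\tilde\omega=d_0=0$, so this case does not occur.

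If $\omega=\tilde\omega=1$, then $d_0=0$, and the distinct degrees $2n-4$ give $d_n=0$ for $n\ge2$. Proposition \ref{prop:poly} with $l=1$ gives $I_1=\tilde I_1$. Integrate (\ref{eq:moments}) with $n=1$ over $(0,H)$ for each layer. The boundary terms agree by Proposition \ref{prop:faces}, so $d_1\int_0^HI_1\,dz=0$. By (\ref{eq:moments}) with $n=0$, $I_1$ is constant. It is positive because $I(H)$ is a nonzero positive measure carried by $\mu>0$. Hence $d_1=0$.

Thus $k=\tilde k$, which gives $\omega=\tilde\omega$ and $p=\tilde p$.
\end{proof}

\subsection{Consistency and the role of analyticity}
Theorem \ref{th:main} makes consistent estimation possible from any open window of directions in either hemisphere. Consider the layers with $C^{-1}\le H\le C$, $\omega\ge C^{-1}$ and $|a_n|\le C\rho^{-n}$, for fixed $C$ and $\rho>1$. They form a compact set, with the uniform norm on $p$. After rescaling the depth to $[0,1]$, the operator $L$ is norm continuous in $H$. So the exit measure of scattered particles in the window depends continuously on the layer. By the theorem this map is injective, and by compactness its inverse is continuous for weak convergence. The empirical exit measure, normalized by the number of incident particles, converges weakly almost surely. Hence a layer in this set whose exit measure is closest to it, in a metric for weak convergence, is a strongly consistent estimate.

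Without analyticity, the whole transmitted pattern may fail to determine $p$.

\begin{proposition}\label{prop:nonunique}
Let $s_0=e$, and fix $H$ and $\omega$. Every uniform neighborhood of a strictly positive continuous phase function contains two distinct phase functions with the same $T$.
\end{proposition}
\begin{proof}
All intensities are independent of $\varphi$, and $T$ extends continuously to $\mu\in[0,1]$. Since $\|KL\|<1$, the map $k\mapsto T$ is of class $C^1$ from a neighborhood of $k$ in $C[-1,1]$ to $C[0,1]$. Its derivative in the direction $\eta$ is $(L\dot S)(H,\cdot)$, where
$$
\dot S=e^{-z}\eta(\mu)+K_\eta u+KL\dot S
$$
and $K_\eta$ is convolution by $\eta$. The last term is compact as a function of $\eta$, by Proposition \ref{prop:forward}. So is the second. Indeed $\sum_{n\le l}\Pi_nu(z,\cdot)\to u(z,\cdot)$ in $L^2$ uniformly in $z$, and replacing $u$ by this sum gives an operator of finite rank. The derivative is therefore a compact perturbation of $\eta\mapsto\chi\,\eta|_{[0,1]}$, where $\chi=(Le^{-z})(H,\cdot)$ is continuous and positive on $[0,1]$.

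Restrict $\eta$ to the direct sum of the even functions and a two-dimensional space of functions vanishing on $[0,1]$. On this space the map $\eta\mapsto(T[k+\eta],\int\eta)$ has at $0$ a Fredholm derivative of index $1$. By the inverse function theorem, in suitable local coordinates it has the form $(x,v)\mapsto(x,f(x,v))$, with $v\in\R^{j+1}$ and $f$ taking values in $\R^j$. By the Borsuk--Ulam theorem, $f(0,\cdot)$ takes equal values at two antipodal points of every small sphere. We obtain two distinct small perturbations with the same $T$ and the same integral.

To keep the prescribed albedo, apply this argument on the hyperplane $\int\eta=0$ to the map $\eta\mapsto T[k+\eta]$, whose derivative also has index $1$. The two functions $(k+\eta)/\omega$ so obtained are positive and normalized.
\end{proof}

\section{A characteristic function method at the horizon}\label{sec:horizon}
An oblique beam produces a pattern which depends on the azimuth. This dependence leads to an explicit solution, with no assumption of analyticity. In this section $p\in C^2[-1,1]$. Let $J(\nu,\varphi)$ denote either $T$ or $R$, as a function of $\nu=|\mu|$ and $\varphi$. The numbers
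$$
\kappa_m=\int_0^{2\pi}k(\cos\varphi)e^{-im\varphi}\,d\varphi,\qquad m\in\mathbb Z,
$$
determine $k$ through the uniformly convergent series $k(\cos\varphi)=\frac1{2\pi}\sum\kappa_me^{im\varphi}$.

\subsection{The inversion formula}
\begin{theorem}\label{th:horizon}
\begin{enumerate}
\item There are continuous functions $J_0,J_1,J_2$ such that, for every $\alpha\in(0,1)$ and uniformly in $\varphi$,
\begin{equation}\label{eq:expansion}
J(\nu,\varphi)=J_0(\varphi)+\nu\log\frac1\nu\,J_1(\varphi)+\nu J_2(\varphi)+O(\nu^{1+\alpha}).
\end{equation}
Whatever $H$ and $s_0$, they satisfy
\begin{equation}\label{eq:horizon}
J_1(\varphi)=\int_0^{2\pi}k(\cos(\varphi-\varphi'))\,J_0(\varphi')\,d\varphi' .
\end{equation}
Writing $J_j^m=\int_0^{2\pi}J_j(\varphi)e^{-im\varphi}d\varphi$, we thus have $\kappa_m=J_1^m/J_0^m$ whenever $J_0^m\ne0$.
\item Fix $H$, $\omega$ and $s_0\ne e$. The phase functions for which $J_0^m\ne0$ for all $m$ form a dense $G_\delta$ subset of the $C^2$ phase functions. For these, the values of $J$ on any band $0<\nu<\varepsilon$, known up to a constant factor, determine $\omega$ and $p$ among all layers with $C^2$ phase function and all incident directions.
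\end{enumerate}
\end{theorem}
\begin{proof}
1. We treat $R$, the case of $T$ being symmetric. Apply Proposition \ref{prop:log} to $f_s(s')=k(s\cdot s')$, and use (\ref{eq:source}). Uniformly in $s$ and $0<z\le H$,
$$
S(z,s)=S(0,s)+z\log\frac1z\,S_1(s)+zS_2(s)+O(z^{1+\alpha}),
$$
where $S_1(s)=\int_0^{2\pi}k(s\cdot s_{\varphi'})S(0,s_{\varphi'})\,d\varphi'$. The map $s\mapsto f_s$ is Lipschitz for the norm $\|\cdot\|_{\rm Lip}$, so $S_1$ and $S_2$ are Lipschitz. Also $S(0,\cdot)$ is of class $C^2$. Insert the expansion in
$$
R(s)=\int_0^{H/\nu}e^{-t}S(t\nu,s)\,dt
$$
and expand in $s$ about $s_\varphi$. Since $\int_0^\infty te^{-t}dt=1$, this gives (\ref{eq:expansion}) with $J_0(\varphi)=S(0,s_\varphi)$ and $J_1(\varphi)=S_1(s_\varphi)$. Finally $s_\varphi\cdot s_{\varphi'}=\cos(\varphi-\varphi')$, which gives (\ref{eq:horizon}).

2. The $C^2$ phase functions form a closed convex subset of $C^2[-1,1]$. As $\|KL\|<1$ on this set, $J_0^m$ is continuous in $p$ and analytic along every segment. If it is nonzero for one $p$, it is therefore nonzero on an open dense set.

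For $m=0$ take $p$ constant. For $m\ne0$ take $p=(1+\varepsilon P_{|m|})/4\pi$. On functions proportional to $e^{im\varphi}$ the operator $K$ then has norm $O(\varepsilon)$. So the $m$th azimuthal coefficient of $S$ is that of $e^{-z/\mu_0}k(s\cdot s_0)$, up to $O(\varepsilon^2)$. By the addition theorem, at $\mu=0$ the latter is a nonzero constant times $\varepsilon e^{-z/\mu_0}(1-\mu_0^2)^{|m|/2}$. Hence $J_0^m\ne0$ for small $\varepsilon>0$. Baire's theorem gives the first assertion.

The ratios $J_1^m/J_0^m$ are determined by $J$ on any band, and are unchanged by a constant factor. By 1 they give $k$, hence $\omega$ and $p$.
\end{proof}

\subsection{Convergence of the estimates}
Send $n$ independent particles into the layer. Let $(\nu_i,\varphi_i)$ be the coordinates of those which leave through the chosen face. The functions
$$
\phi_0(t)=1,\qquad\phi_1(t)=t\log(1/t),\qquad\phi_2(t)=t
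$$
are linearly independent on $[1/2,1]$. Choose bounded functions $\psi_0,\psi_1$, supported in this interval, such that $\int\psi_j\phi_i$ equals $1$ for $i=j$ and $0$ otherwise. With $h=n^{-1/6}$, put
$$
\hat J_j^m=\frac1{nh^{1+j}}\sum_i\frac{\psi_j(\nu_i/h)}{\nu_i}\,e^{-\mathrm im\varphi_i}\quad(j=0,1),\qquad
\hat\kappa_m=\hat J_1^m/\hat J_0^m,
$$
where $\mathrm i=\sqrt{-1}$ and $\hat\kappa_m=0$ if the denominator vanishes. These estimates use no knowledge of $H$, $\omega$ or $s_0$.

\begin{proposition}
If $J_0^m\ne0$, then $\hat\kappa_m-\kappa_m=O_{\mathbb P}(n^{-\alpha/6})$ for every $\alpha\in(0,1)$. If $J_0^m\ne0$ for all $m$, then in probability
$$
\lim_l\lim_n\ \sup_\varphi\Big|\frac1{2\pi}\sum_{|m|\le l}\hat\kappa_me^{im\varphi}-\omega p(\cos\varphi)\Big|=0 .
$$
\end{proposition}
\begin{proof}
For $h<\mu_0$, unscattered particles do not contribute. The others have exit density $\nu J/\mu_0$. By (\ref{eq:expansion}) and the choice of $\psi_j$,
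$$
\mathbb E\hat J_j^m=\frac1{\mu_0h^j}\iint\psi_j(t)J(ht,\varphi)e^{-im\varphi}\,dt\,d\varphi=\frac{J_j^m}{\mu_0}+O(h^\alpha).
$$
A particle exits with $\nu\le h$ with probability $O(h^2)$, and each summand is $O(1/h)$. So the variance of $\hat J_j^m$ is $O(n^{-1}h^{-2-2j})$, which is $O(n^{-1/3})$. Taking the ratio gives the first assertion. The second follows from it and from the uniform convergence of the Fourier series of $k(\cos\varphi)$.
\end{proof}

\section{Conclusion}
The inverse problem which motivated decompounding on $SO(3)$ has a unique solution without the small angles approximation. For analytic phase functions, one beam and one small window of directions determine a homogeneous layer of any finite thickness. At normal incidence this fails for continuous phase functions. At oblique incidence a characteristic function method remains available for generic $C^2$ phase functions, with the circle of horizontal directions in place of the rotation group.

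Theorem \ref{th:main} rests on analytic continuation and gives no quantitative stability. The rate in Section \ref{sec:horizon} is for each fixed coefficient, and is not claimed to be optimal. We have not decided whether uniqueness at oblique incidence holds for every $C^2$ phase function. Polarization and refracting boundaries lie outside the model considered here.

\end{document}
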